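\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Bounded pools for rare items with real values: spatially coupled belief propagation is asymptotically minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider non-adaptive pooling when the rare faulty items carry real values. The $N$ entries of the signal are independent, have a law $P$ known to the decoder, and are non-zero with probability at most $\rho\le1/2$. How many sums over pools of at most $K$ items are needed for exact recovery, if one design must serve every such $P$? We prove that the answer is
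$(1+o(1))\rho N\max\{1,2\log(1/\rho)/\log(\rho K)\}$
when $N\to\infty$ and then $\rho K\to\infty$. It is attained on a spatially coupled design by belief propagation followed by majority votes. Nothing is assumed about the law of the non-zero values. For any one mixture of a discrete and an absolutely continuous law, the same method reaches every rate above the weight of the continuous part, with pools of bounded size. Reconstruction is stable under sufficiently weak noise, with constants that depend on $P$. The proof rests on an entropy inequality of Littlewood--Offord type.
\end{abstract}

\section{Introduction}

In group testing \cite{AJS} one looks for a few faulty items by testing mixtures, or pools, of many items. A linear test reports the sum of the values of the items in its pool. Laboratories usually need the pools to be fixed in advance. They also need each pool to be small, and each sample to be split into few parts.

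Zhang, Krzakala, M\'ezard and Zdeborov\'a \cite{ZKMZ} studied this situation for items with values $0$ and $1$. They proposed to combine a spatially coupled design with belief propagation (BP), and found numerically that this comes close to the Bayes-optimal threshold of the random design. They ended by pointing to the case where the faulty items carry real values, such as concentrations.

That case is compressed sensing with a sparse $0/1$ matrix. With dense Gaussian matrices, spatial coupling reaches the information-theoretic limit \cite{KMSSZ,DJM}. Bounded pools raise a new difficulty, because the arithmetic of the values matters. Generic values are easy to tell apart, but each one uses up a whole test. Equal values carry no information of their own, but they are easily confused with each other. A general law mixes these two effects on arbitrarily many scales.

We show that a single coupled design handles all laws at once, at a price set by the worse of the two extremes. Let the entries be independent and non-zero with probability at most $\rho\le1/2$, and let the decoder know their law. With pools of size $K$, the least number of tests per item that works for every law is
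\begin{equation}\label{eq:main}
(1+o(1))\,\rho\,\max\Big\{1,\frac{2\log(1/\rho)}{\log(\rho K)}\Big\}
\end{equation}
as $\rho K\to\infty$, and BP attains it. In particular, pools of size $O((\varepsilon\rho)^{-3})$ allow $1+\varepsilon$ tests per faulty item, and the exponent $3$ of $1/\rho$ is optimal as $\varepsilon\to0$. We also obtain, for discrete--continuous mixtures, the rate of \cite{DJM} with bounded pools and exact recovery. Finally we prove stability under weak noise, including the matrix noise of \cite{ZKMZ}.

\section{Setting and related works}

The signal $x\in\R^N$ has independent entries with law $P$. A design is a matrix $F\in\{0,1\}^{M\times N}$, chosen independently of $x$, whose rows are the pools. We observe $y=Fx$, and we call $M/N$ the rate. Each pool has at most $K$ items. All parameters stay fixed as $N\to\infty$, and ``whp'' means with probability tending to one. Logarithms are natural, and $h$ is the binary entropy.

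In the bipartite graph of $F$, the ball of depth $r$ around item $i$ consists of the pools at distance less than $2r$, together with their items. When this ball is a tree, $r$ iterations of BP give the conditional law of $x_i$ given the results in the ball. For a general $P$ we take this as the definition of the output of BP. The \emph{BP estimate} is a heaviest atom of that law. It is set to $0$ if there is no atom or if the ball is not a tree. The estimate is a fixed measurable function of boundedly many results. We make no claim on the cost of evaluating that function for an arbitrary $P$.

Wu and Verd\'u \cite{WV} showed that the optimal rate of linear measurements for a discrete--continuous mixture is the weight of its continuous part, its information dimension. Krzakala et al.\ \cite{KMSSZ} found that spatial coupling reaches this rate. Donoho, Javanmard and Montanari \cite{DJM} proved it, in mean square and for Gaussian matrices with rows of unbounded weight.

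For sparse matrices, Kudekar and Pfister \cite{KP} showed that coupling improves verification decoding and left its effect on BP open. Angelini et al.\ \cite{ART} gave numerical evidence of near-optimal rates. The closest rigorous work is that of Zhang and Pfister \cite{ZP1,ZP2}. When the non-zero values are generic, passing lists of candidate values behaves like erasure decoding. Together with \cite{KRU}, this points to the rate $\rho$ for non-atomic values, and we do not regard that case as new. We borrow the lists. The verification step, however, fails as soon as values can repeat.

For finite alphabets, coupled designs with growing pools are analysed in \cite{HM,TPV}. Binary signals with bounded pools are studied in \cite{MGL,XOG}. For arbitrary real weights and pools of unbounded size, Bshouty and Mazzawi \cite{BM} proved that $O(k\log N/\log k)$ tests determine $k$ faulty items. Their result gives neither the constant nor an efficient decoder.

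Our analysis of the coupled chain is a version of the shift argument for potential functions \cite{KYMP}. We put it in a form whose error term is relative, so that it does not depend on the alphabet. The main new ingredient is the entropy inequality of Section~\ref{sec:pool}.

\section{Spatially coupled design of pools}\label{sec:design}

We use a windowed design in the manner of \cite{KRU}, in place of the rewired design of \cite{ZKMZ}. Given integers $L,K$ and $0<\eta<1$, put
\[
w=\lceil LK/\eta\rceil,\qquad B=\lceil w/\eta\rceil .
\]
Let $N=nB$; any leftover items can be tested one by one. The design $\cD(L,K,\eta)$ is built as follows.

Divide the items into blocks $1,\dots,B$ of size $n$. Add $w-1$ blocks of $n$ dummy items on each side. Every item of block $t$ has $L$ edges, and each edge independently chooses a uniform \emph{layer} in $\{t,\dots,t+w-1\}$. In each layer $1,\dots,B+w-1$, order the edges at random and cut them into consecutive groups of $K$, the last possibly smaller. These groups are the pools. Delete the dummy items. If an item enters a pool more than once, move each surplus edge to a new pool of its own. The expected number of such moves is bounded.

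Every item lies in $L$ pools, and every pool has at most $K$ items. The rate converges in probability to
\begin{equation}\label{eq:rate}
\frac LK\Big(1+\frac{w-1}{B}\Big)<(1+\eta)\frac LK .
\end{equation}
As usual for such graphs \cite{RU,KRU}, the empirical law of the balls of any fixed depth converges in probability to that of a random tree. In this tree, each pool below an item of block $t$ has a uniform layer in $\{t,\dots,t+w-1\}$. Each of the $K-1$ items below a pool of layer $s$ has a uniform block in $\{s-w+1,\dots,s\}$. These choices are independent, and dummy items are leaves of known value.

We also need the standard expansion property. Put
\[
m_0=2^{-19}\eta N/K .
\]

\begin{lemma}\label{lem:exp}
If $L\ge16\log_2(2^{22}K/\eta)$, then whp every set of $m\le m_0$ items meets at least $15Lm/16$ pools.
\end{lemma}

\begin{IEEEproof}
Whp every layer receives at least $nL/2$ edges, and we bound probabilities on that event. Fix $m$ items and list their $Lm$ edges. Say that an edge collides if it falls in the pool of an earlier edge of the list. Let $i_k$ be the number of earlier edges in the layer of the $k$th edge.

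Given all layers and the earlier positions, edge $k$ collides with probability at most $2i_kK/(nL)$. Given only the earlier layers, $i_k$ has mean at most $Lm/w$. Since $wn\ge\eta N/2$, any $j$ specified edges all collide with probability at most $(4mK/(\eta N))^j$.

Put $z=2^{18}mK/(\eta N)\le1/2$. Some set of size $m$ has more than $Lm/16$ collisions with probability at most
\[
\Big(\frac{eN}{m}z^{L/16}\Big)^m
=\Big(\frac{2^{18}eK}{\eta}z^{L/16-1}\Big)^m\le z^m .
\]
The sum over $m\le m_0$ tends to zero by dominated convergence.
\end{IEEEproof}

\section{Upper and lower bounds on the number of pools}

A \emph{majority round} updates an estimate $\hat x$ as follows. Compute the residuals $y-F\hat x$. Whenever more than half of the pools of an item have the same residual, add that residual to the estimate of the item. All items are updated in parallel.

We say that a design \emph{reconstructs} $P$ if both of the following hold.
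\begin{itemize}
\item The expected fraction of items whose BP estimate is not exactly $x_i$ tends to $0$, when $N\to\infty$ and then $r\to\infty$.
\item For some $r$, which may depend on $P$ but not on $N$, the BP estimate followed by $\lceil\log_2N\rceil$ majority rounds equals $x$ whp.
\end{itemize}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$, $0<\rho\le1/2$ and $\rho K\ge C\varepsilon^{-3}$. Suppose that
\begin{equation}\label{eq:cond}
\frac LK\ge(1+\varepsilon)\,\rho\,
\max\Big\{1,\frac{2\log(C/(\varepsilon\rho))}{\log(\rho K/C)}\Big\}.
\end{equation}
Then $\cD(L,K,\varepsilon/10)$ reconstructs every law $P$ on $\R$ with $P(\R\setminus\{0\})\le\rho$.
\end{theorem}

If the pool size may depend on the law, then all atoms become free.

\begin{theorem}\label{thm:dim}
Let $P$ be a law on $\R$ whose non-atomic part has mass $d$, and let $d<\alpha<1$. There are $L,K,\eta$ with $(1+\eta)L/K<\alpha$ such that $\cD(L,K,\eta)$ reconstructs $P$.
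\end{theorem}

Both theorems are proved in Section~\ref{sec:perf}. The matching lower bounds are classical counting arguments.

\begin{proposition}\label{prop:lower}
Suppose that some sequence of designs with $M\le\alpha N$ and pools of size at most $K$, and some decoder, recover $x$ whp.
\begin{enumerate}
\item If the absolutely continuous part of $P$ has mass $d$, then $\alpha\ge d$.
\item If $P$ is Bernoulli$(\rho)$ and $\rho K\ge1$, then $\alpha\ge2h(\rho)/\log(19\rho K)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
1) Reveal which entries come from the absolutely continuous part, and reveal all other entries. If $\alpha<d$, then whp more than $M$ entries remain. They have a joint density, so their law given $M$ linear forms has no atom.

2) Each result is an integer of variance at most $\rho K$. Its entropy is therefore at most $\frac12\log(2\pi e(\rho K+\frac1{12}))$, which is at most $\frac12\log(19\rho K)$. By Fano's inequality these entropies add up to at least $Nh(\rho)-o(N)$.
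\end{IEEEproof}

Thus Theorem~\ref{thm:dim} is optimal whenever $P$ has no singular continuous part. Now let $\alpha^*(\rho,K)$ be the infimum of the rates at which one sequence of designs, with pools of size at most $K$, allows recovery whp for every $P$ with $P(\R\setminus\{0\})\le\rho$.

\begin{corollary}
As $\rho K\to\infty$, uniformly in $\rho\le1/2$, the rate $\alpha^*(\rho,K)$ is given by \eqref{eq:main}. The coupled design with BP and majority rounds attains it.
\end{corollary}

\begin{IEEEproof}
For the upper bound use Theorem~\ref{thm:main} and \eqref{eq:rate}, with $\varepsilon=1/\log(\rho K)$ and the least admissible $L$. For the lower bound apply Proposition~\ref{prop:lower} to Gaussian non-zero values and to constant non-zero values.
\end{IEEEproof}

The maximum in \eqref{eq:cond} equals $1$ once $K\ge(C/(\varepsilon\rho))^3$. Conversely, by Proposition~\ref{prop:lower}, the rate $(1+\varepsilon)\rho$ requires $K\ge\rho^{-1-2/(1+\varepsilon)}/19$.

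\section{Signal recovery algorithms}

\subsection{Belief propagation along the chain}

We describe BP messages as channels, whose input is the value $X$ of an item. Write $u'\succeq u$ if the output of $u$ can be simulated from that of $u'$. Write $u\otimes v$ for two conditionally independent observations. An average of channels means that one of them is chosen at random and that the choice is revealed.

We shall need three versions of the model, so we allow some freedom. The values are i.i.d.\ in $\R$, in a circle, or in $\Z_2$. A pool reports $Y=X_1+\dots+X_K$ plus an independent noise, which may be zero. Each item may have a side observation of its own, through a channel $o$. Let $v_*$ be the channel that adds the noise to $X$. Fix a boundary channel $u_0\succeq o\otimes v_*^{\otimes(L-1)}$.

Let $\Gamma(u^2,\dots,u^K)$ be the channel from $X_1$ that reveals $Y$ and the outputs of $u^2,\dots,u^K$ on $X_2,\dots,X_K$. We write $\Gamma(u)$ when all arguments equal $u$. The map $\Gamma$ is monotone in each argument, and $v_*\succeq\Gamma(u^2,\dots,u^K)$.

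Consider the infinite tree of Section~\ref{sec:design} with $B=\infty$. Items of blocks $t\le0$ are leaves, seen through $u_t=u_0$. For $t\ge1$, let $u_t$ reveal everything observed in the tree hanging from an item of block $t$ through $L-1$ pools. Then
\begin{gather*}
\bar u_s=\frac1w\sum_{j=0}^{w-1}u_{s-j},\qquad v_s=\Gamma(\bar u_s),\\
\bar v_t=\frac1w\sum_{j=0}^{w-1}v_{t+j},\qquad
u_t\succeq o\otimes\bar v_t^{\otimes(L-1)},
\end{gather*}
with equality in the last relation for $t\ge1$.

These channels get worse along the chain. Indeed, cut the tree of $u_t$ at the first items of blocks $\le1$. These items are seen through $u_0$ or $u_1$, and $u_0\succeq u_1$. Seeing all of them through $u_0$ gives a shifted copy of $u_{t-1}$. Hence $u_{t-1}\succeq u_t$, and the same follows for $\bar u$, $v$ and $\bar v$.

Let $\cH(X|Z)$ stand for one of two functionals. The first is the Shannon entropy $H(X|Z)$, the mean of minus the logarithm of the conditional mass of the true value. It is finite only if the conditional law is almost surely discrete. The second is $-I(X;Z)$. Write $\pr uv$ for $\cH$ of $X$ given the output of $u\otimes v$. This pairing is symmetric, and affine in each argument.

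If $u'\succeq u$, $v'\succeq v$ and the terms are finite, then
\begin{equation}\label{eq:sub}
0\le\pr u{v'}-\pr{u'}{v'}\le\pr uv-\pr{u'}v .
\end{equation}
To see this, obtain the outputs $U,V$ from $U',V'$. The two differences are $I(X;U'|U,V')$ and $I(X;U'|U,V)$. The latter equals $I(X,V';U'|U,V)$, so it is the larger.

Now take a pool with values $\bX=(X_1,\dots,X_K)$, each seen through the same channel, with outputs $U=(U_1,\dots,U_K)$. Put $Z=(Y,U)$ and
\begin{equation}\label{eq:ET}
\cE=\sum_{i=1}^K\cH(X_i|Z),\qquad T=\cE-\cH(\bX|Z).
\end{equation}
For both choices of $\cH$, the quantity $T=T(\bX|Z)$ is the conditional \emph{total correlation}. This is the mean divergence of the conditional law of $\bX$ from the product of its marginals. Let $\cE_s,T_s$ correspond to the channel $\bar u_s$, so that $\cE_s=K\pr{\bar u_s}{v_s}$.

\begin{lemma}\label{lem:front}
If all $\cE_s$ and $T_s$ are finite, then for every $\tau\ge1$,
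\[
L\,(T_\tau-T_0)\le(1+\eta)(\cE_{\tau+w}-\cE_0).
\]
\end{lemma}

\begin{IEEEproof}
By monotonicity, all pairings below lie between $\cE_0/K$ and $\cE_{\tau+w}/K$. Put $\varphi_s(v)=\pr{\bar u_s}v-\pr{\bar u_{s-1}}v\ge0$. Then
\[
(\cE_s-\cE_{s-1})/K=\varphi_s(v_{s-1})+b_s+b'_s,
\]
where
\begin{align*}
b_s&=\pr{\bar u_{s-1}}{v_s}-\pr{\bar u_{s-1}}{v_{s-1}},\\
b'_s&=\varphi_s(v_s)-\varphi_s(v_{s-1}).
\end{align*}
Change the $K$ channels of a pool from $\bar u_{s-1}$ to $\bar u_s$, one at a time. By the chain rule each change raises $\cH(\bX|Z)$ by $\varphi_s(v)$, for some $v\preceq v_{s-1}$. By \eqref{eq:sub} this is at least $\varphi_s(v_{s-1})$. Therefore
\begin{equation}\label{eq:f1}
T_\tau-T_0\le K\sum_{s=1}^\tau(b_s+b'_s).
\end{equation}

Expand $\bar u_{s-1}$ in $b_s$ and put $t=s-j$. Adding non-negative terms gives
\[
\sum_{s=1}^\tau b_s\le\sum_{t=2-w}^\tau
\big(\pr{u_{t-1}}{\bar v_t}-\pr{u_{t-1}}{\bar v_{t-1}}\big).
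\]
Let $\Psi(v)=\pr{o\otimes v^{\otimes(L-1)}}v$. Change the $L$ copies of $\bar v_{t-1}$ in $\Psi$ to $\bar v_t$, one at a time. At each change, the other observations can be simulated from $u_{t-1}$. So by \eqref{eq:sub} the $t$th summand is at most $(\Psi(\bar v_t)-\Psi(\bar v_{t-1}))/L$. Moreover $\Psi(\bar v_{1-w})=\Psi(v_0)\ge\cE_0/K$, and $\Psi(\bar v_\tau)=\pr{u_\tau}{\bar v_\tau}\le\cE_{\tau+w}/K$. Hence
\begin{equation}\label{eq:f2}
LK\sum_{s=1}^\tau b_s\le\cE_{\tau+w}-\cE_0 .
\end{equation}

Finally, $v_s$ and $v_{s-1}$ are averages of channels $\Gamma(u_{t_2},\dots,u_{t_K})$ with all $t_i\le\tau$. The two laws of $(t_2,\dots,t_K)$ are within $K/w$ in total variation. On each such channel, $\varphi_s$ lies between $0$ and $\varphi_s(v_{\tau+w})$, by \eqref{eq:sub}. Thus $b'_s\le(K/w)\varphi_s(v_{\tau+w})$. This bound telescopes, and $\pr{u_0}{v_{\tau+w}}\ge\cE_0/K$, so
\begin{equation}\label{eq:f3}
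\sum_{s=1}^\tau b'_s\le(\cE_{\tau+w}-\cE_0)/w .
\end{equation}
Combine \eqref{eq:f1}--\eqref{eq:f3} with $LK/w\le\eta$.
\end{IEEEproof}

\subsection{Majority rounds}

The following is the usual analysis of expander decoding \cite{SS,XH}. For later use we let the results of a set $\Omega$ of pools be altered arbitrarily.

\begin{lemma}\label{lem:maj}
Assume the conclusion of Lemma~\ref{lem:exp}, with $N$ large and $|\Omega|\le Lm_0/40$. If $m\le m_0/4$ entries of an estimate are wrong, then at most $m/2+5|\Omega|/L\le m_0/4$ are wrong after one majority round.
\end{lemma}

\begin{IEEEproof}
An item is right after the round if more than half of its pools are unaltered and contain no other wrong item. By expansion, at least $7Lm/8$ pools contain exactly one wrong item. So at most $m/4+2|\Omega|/L$ items stay wrong.

Take any $m'\le m_0/2$ items that become wrong. Each has at least half of its pools in $\Omega$ or among the pools of the $m$ wrong items. Thus
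\[
\tfrac{15}{16}L(m+m')\le Lm+|\Omega|+Lm'/2,
\]
which gives $m'\le m/7+16|\Omega|/(7L)<m_0/4$. So fewer than $m_0/2$ items become wrong, and this bound applies to all of them. Add the two counts.
\end{IEEEproof}

\section{Entropy of a single pool}\label{sec:pool}

Lemma~\ref{lem:front} bounds $T$ in terms of $\cE$. We now prove bounds in the other direction. In this section $\cH=H$, the pairs $(X_i,U_i)$ are i.i.d.\ but otherwise arbitrary, the sum $Y$ is noiseless, and $\cE<\infty$. Put
\[
\lambda=\rho K,\quad\ell=(1+\eta)\lambda,\quad
\pi=\E[J_\rho\,;\,J_\rho>\ell],
\]
where $J_\rho$ is binomial with parameters $K$ and $\rho$.

\subsection{Revealing the faulty positions}

A \emph{label} $\beta_i$ is a function of $(X_i,U_i)$ with finitely many values, which determines $X_i$ unless it equals a special symbol $*$. Assume $\Prob(\beta_i=*)\le\rho$. Let $\beta=(\beta_1,\dots,\beta_K)$, and let $J$ be the number of stars. The chain rule gives
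\begin{align}
\cE&=\sum_iH(\beta_i|Z)+I_\beta+\sum_iH(X_i|Z,\beta),\label{eq:dec1}\\
T&=T(\beta|Z)+I_\beta+T(\bX|Z,\beta),\label{eq:dec2}
\end{align}
where $I_\beta=\sum_iI(X_i;\beta|Z,\beta_i)$. All terms are non-negative. These two identities do not use independence.

\begin{lemma}\label{lem:label}
For values in $\R$ or in a finite abelian group,
\begin{equation}\label{eq:A}
\cE\le(\lambda+2)T+KH(\beta_1|Z).
\end{equation}
If $\pi\le1$, the event $J>\ell$ contributes at most $4T$ to $\sum_iH(X_i|Z,\beta)$.
\end{lemma}

\begin{IEEEproof}
If stars have probability zero, use \eqref{eq:dec1} and \eqref{eq:dec2}. Otherwise take $j\le K$ independent pairs conditioned to be starred. Let $g(j)$ be the entropy of the first value, given the sum of the $j$ values and the $j$ outputs. Then $g(1)=0$ and $g$ is finite. It is non-decreasing, because one more summand can be simulated. Put $\gamma_m=g(m+1)-g(m)\ge0$.

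Given a value of $\beta$ with $j$ stars, the marginal entropies add up to $jg(j)$. By the chain rule the joint entropy is $g(1)+\dots+g(j)$. Hence
\begin{align*}
\sum_iH(X_i|Z,\beta)&=\sum_{m=1}^{K-1}\gamma_m\,\E[J;J>m],\\
T(\bX|Z,\beta)&=\sum_{m=1}^{K-1}\gamma_m\,m\,\Prob(J>m).
\end{align*}
Fewer than $K$ items come after the $(m+1)$st star. So
\[
\E[J\,|\,J>m]\le m+1+\E J\le m(\lambda+2).
\]
With \eqref{eq:dec1} and \eqref{eq:dec2} this proves \eqref{eq:A}.

For the second claim it suffices to show that $\E[J;J>\max(m,\ell)]\le4m\Prob(J>m)$. If $m\ge\E J/2$, this follows from the last display. If $1\le m<\E J/2$, then $\Prob(J>m)\ge1/2$, since a binomial median is at least $\lfloor\E J\rfloor$. The left side is at most $\pi\le1$.
\end{IEEEproof}

\subsection{Random variables with a fixed sum}

The term $KH(\beta_1|Z)$ in \eqref{eq:A} is the cost of not knowing the faulty positions. To pay for it we use the order of $\R$. A sum of many uncertain real numbers is unlikely to hit a given target, so fixing the sum creates correlation.

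Let $A\subset\R$ be finite and non-empty. Put $\bar V=K$; when $A=\{0\}$ we may instead put $\bar V=\ell$. For an absolute constant $c\ge12$, define
\begin{equation}\label{eq:Lambda}
\begin{gathered}
a=e^2(|A|+1/\eta),\\
\mu=\max\Big\{1,\frac{2\bar V\log(aK/\bar V)}{\ell\log(\bar V/c)}\Big\},\\
\Lambda=(1+\eta)\mu\ell+c\log(aK).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:LO}
The constant $c$ can be chosen so that the following holds. Let $X_1,\dots,X_K$ be discrete real random variables of finite entropy whose sum is constant. Put $T=\sum_iH(X_i)-H(\bX)$ and
\[
V=\sum_i\delta_i,\qquad\delta_i=1-\max_z\Prob(X_i=z).
\]
Then
\begin{equation}\label{eq:TV}
T\ge(1-e^{-V})/2 .
\end{equation}
If also $c<\ell\le K$, and almost surely at most $\ell$ of the $X_i$ lie outside $A$, then
\begin{equation}\label{eq:LO}
\sum_iH(X_i)\le\Lambda\,(T+\ell^{-3}).
\end{equation}
\end{lemma}

The proof uses the antichain method of Erd\H{o}s \cite{Erdos}, as extended to random variables in \cite{LR}. It also uses the classical decomposition of a law into uniform laws on nested sets; see \cite{Li} for its relation to entropy.

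\begin{IEEEproof}
We may assume $V>0$. Order the atoms of $X_i$ by decreasing mass $p_1\ge p_2\ge\cdots$, and let $R_i$ be the rank of $X_i$. Given $\bX$, draw independent integers $k_i\ge R_i$ with
\[
\Prob(k_i=k\,|\,\bX)=(p_k-p_{k+1})/p_{R_i}.
\]
Given $k_i$ alone, $X_i$ is uniform on its first $k_i$ atoms. Let $\Pi$ be the product of the laws of the pairs $(X_i,k_i)$. The true joint law has divergence exactly $T$ from $\Pi$.

\emph{Anticoncentration.} Let $\mathcal S$ be the event that the sum has its prescribed value. Put $W=\sum_i(k_i^2-1)$. We claim that for an absolute $c_1\ge1$,
\begin{equation}\label{eq:anti}
\Pi(\mathcal S\,|\,k_1,\dots,k_K)\le
\min\Big\{\frac1{\max_ik_i},\frac{c_1}{\sqrt{1+W}}\Big\}.
\end{equation}
The first bound follows by fixing all coordinates but one.

For the second, the solutions form an antichain in a product of chains of sizes $k_i$. No antichain there is larger than the largest level \cite{BTK}. So the probability is at most the largest atom $Q$ of a sum of independent uniform variables on $\{1,\dots,k_i\}$. That sum has a log-concave law of variance $W/12$. Its mass at distance $\lceil2/Q\rceil$ from the mode is at most $Q/2$. By log-concavity, its mass at $j$ times that distance is at most $2^{-j}Q$. Hence $W=O(Q^{-2})$, which with $Q\le1$ proves \eqref{eq:anti}.

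\emph{Lower bounds on $T$.} The true law is carried by $\mathcal S$. For any function $f$ of the $k_i$ that is bounded below, the variational formula for the divergence gives
\[
\E f\le T+\log\E_\Pi[e^f;\mathcal S].
\]
Let $m$ count the $i$ with $k_i\ge2$, and note that $\Prob(k_i\ge2)\ge\delta_i$. The choice $f=0$ gives
\[
T\ge1-\Pi(\mathcal S)\ge\tfrac12\Pi(m\ge1)\ge\tfrac12(1-e^{-V}),
\]
which is \eqref{eq:TV}. The choice $f=\log\max_ik_i$ gives
\begin{equation}\label{eq:T2}
\E\log\max_ik_i\le T .
\end{equation}
From now on let $f=\frac12\log(2V+2W)$. We have $W\ge m$ and
\[
\E_\Pi\frac1{1+m}=\int_0^1\E_\Pi z^m\,dz
\le\int_0^1e^{-V(1-z)}dz\le\frac1V .
\]
So $\E_\Pi[(V+W)/(1+W)]\le2$. By \eqref{eq:anti} and Jensen's inequality, $\E_\Pi[e^f;\mathcal S]\le2c_1$. With $c_2=4c_1^2$ we obtain
\begin{equation}\label{eq:T3}
0\le\E f-\tfrac12\log V\le T-\tfrac12\log(V/c_2).
\end{equation}

\emph{Upper bound on the entropies.} Let $D$ be the set of $i$ with $R_i\ge2$ and $X_i\notin A$, so that $|D|\le\ell$. Put $G=\E\sum_{i\in D}\log R_i$. Give an atom of rank $j\ge2$ the weight $1$ if it lies in $A$, and the weight $j^{-1-\eta}$ otherwise. The total weight is at most $|A|+1/\eta$. Gibbs' inequality on the event $R_i\ge2$ gives
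\begin{multline*}
H(X_i)\le h(\delta_i)+\delta_i\log(|A|+1/\eta)\\
+(1+\eta)\E[\log R_i\,;\,i\in D].
\end{multline*}
Using $h(\delta)\le\delta\log(e/\delta)$ and concavity,
\begin{equation}\label{eq:up}
\sum_iH(X_i)\le V\log\frac{aK}{eV}+(1+\eta)G .
\end{equation}
Note that $V\le\bar V$. For $A=\{0\}$ this holds because $\delta_i\le\Prob(X_i\ne0)$.

\emph{The case $V\ge e^2c_2$.} We have $\sum_{i\in D}R_i^2\le2W\le e^{2f}$. By the inequality of arithmetic and geometric means,
\begin{align*}
\sum_{i\in D}\log R_i
&\le|D|\big(f-\tfrac12\log V\big)+\frac{|D|}2\log\frac V{|D|}\\
&\le\ell\big(f-\tfrac12\log V\big)+V/2 .
\end{align*}
With \eqref{eq:T3} and \eqref{eq:up}, this yields
\[
\sum_iH(X_i)\le V\log\frac{aK}V
+(1+\eta)\ell\Big(T-\frac12\log\frac V{c_2}\Big).
\]
The function $V\log(aK/V)/\log(V/c_2)$ is non-decreasing on $[e^2c_2,K]$, because both logarithms are at least $2$ there. So for $c\ge c_2$, the first term is at most $\frac12\mu\ell\log(V/c_2)$. The last bracket is non-negative and $\mu\ge1$. Hence the total is at most $(1+\eta)\mu\ell T$.

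\emph{The case $V<e^2c_2$.} By \eqref{eq:TV}, $V\le c_3T$ for an absolute $c_3\ge1$. The function $V\log(aK/V)$ increases on $(0,2K]$. Evaluating it at $V+\ell^{-3}$ bounds the first term of \eqref{eq:up} by $4c_3\log(aK)(T+\ell^{-3})$. By \eqref{eq:T2}, $G\le\ell T$.

In both cases \eqref{eq:LO} holds with $c=\max\{12,c_2,4c_3\}$.
\end{IEEEproof}

\subsection{Combining the two bounds}

We return to a pool with i.i.d.\ real values and outputs. Let $\delta$ be the probability that $X_1$ differs from the heaviest atom of its law given $Z$.

\begin{proposition}\label{prop:pool}
Suppose that $\Prob(X_1\notin A)\le\rho$ and
\begin{equation}\label{eq:C1}
\lambda>c,\quad\ell\le K,\quad\pi(1+K\log|A|)\le\lambda^{-4}.
\end{equation}
Then
\[
\cE\le(\Lambda+6)(T+\lambda^{-2}),\qquad
K\delta\le4\bar VT+\lambda^{-4}.
\]
\end{proposition}

\begin{IEEEproof}
Let $\beta_i=X_i$ if $X_i\in A$, and $\beta_i=*$ otherwise. Let $\Theta$ be the indicator of $J>\ell$, so that $\Prob(\Theta=1)\le\pi$. Put $T'=T+H(\Theta|Z)$, which is at most $T+\lambda^{-3}$. Since $\Theta$ is a function of $\bX$,
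\begin{align*}
\cE&=\sum_iI(X_i;\Theta|Z)+\sum_iH(X_i|Z,\Theta),\\
T'&=\sum_iI(X_i;\Theta|Z)+T(\bX|Z,\Theta).
\end{align*}
So the first sum in $\cE$ is at most $T'$. In the second sum, the event $\Theta=0$ contributes at most $\Lambda(T'+\ell^{-3})$. This is Lemma~\ref{lem:LO}, applied for each value of $Z$.

On the event $\Theta=1$, apply \eqref{eq:dec1} and \eqref{eq:dec2} to the conditioned law, and multiply by $\Prob(\Theta=1)$. The middle term of \eqref{eq:dec1} contributes at most $T'$. The last term contributes at most $4T$, by Lemma~\ref{lem:label}. For the first term put $p=\E[J|\Theta=1]/K\ge1/K$. Its contribution is at most
\[
\Prob(\Theta=1)K\big(h(p)+\log|A|\big)\le\pi\log(eK)+\pi K\log|A|.
\]
This is at most $\Lambda\lambda^{-4}$. Adding the contributions proves the first bound.

Let $V$ be the quantity of Lemma~\ref{lem:LO} for the law given $Z$, so that $K\delta=\E V$. We have $\min(V,\bar V)\le2\bar V(1-e^{-V})$. By \eqref{eq:TV} its mean is at most $4\bar VT$. If $\bar V=K$, this finishes the proof. If $A=\{0\}$ and $\bar V=\ell$, then $V\le\E[J|Z]$, and so $\E(V-\ell)_+\le\pi$.
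\end{IEEEproof}

\section{Performance of the coupled design}\label{sec:perf}

\subsection{Noiseless case}

We prove Theorems~\ref{thm:main} and~\ref{thm:dim} together. Suppose that $P(\R\setminus A)\le\rho$, that \eqref{eq:C1} holds, and that
\begin{gather}
L\ge(1+\eta)^2(\Lambda+6),\label{eq:C2}\\
4\bar V/(\eta\lambda^2)+\lambda^{-4}\le2^{-24}\eta,\label{eq:C3}\\
L\ge16\log_2(2^{22}K/\eta).\label{eq:C4}
\end{gather}
Steps 1--4 show that $\cD(L,K,\eta)$ then reconstructs $P$. Step 5 checks these conditions. Note that \eqref{eq:C2} implies
\begin{equation}\label{eq:C5}
L\ge(1+\eta)^2(\lambda+2).
\end{equation}

The \emph{exact model} is the tree with $B=\infty$, values of law $P$, no noise, no side observation, and $u_0$ revealing $X$. The limiting tree of the design is at least as informative. Indeed, a known value is equivalent to a known zero, and the subtree of a known item can be simulated.

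\emph{Step 1: the values follow from the labels.} Flag each item independently with probability $P(\R\setminus A)$. \emph{Peeling} starts with the unflagged and boundary items known. It repeatedly solves a pool that has one unknown item. We claim that the probability that peeling in the ball of depth $r$ determines the root tends to one as $r\to\infty$.

Use the noiseless model over $\Z_2$ in which flagged items are uniform and the others are $0$. The flag is the side observation, and $u_0$ reveals both flag and value. With the flags as labels, \eqref{eq:A} gives $\cE_s\le(\lambda+2)T_s$. Here $\cE_0=T_0=0$ and $\sup_sT_s<\infty$. Lemma~\ref{lem:front} gives
\[
L\sup_sT_s\le(1+\eta)(\lambda+2)\sup_sT_s .
\]
By \eqref{eq:C5}, all $T_s$ and $\cE_s$ vanish.

A root in block $t$ is seen through
\begin{equation}\label{eq:root}
u_t\otimes\bar v_t\succeq\bar u_{t+w}\otimes v_{t+w},
\end{equation}
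so the infinite tree determines it. On a finite tree the root is determined if peeling succeeds, and is uniform otherwise. The claim follows by martingale convergence.

\emph{Step 2: in the exact model, $\sup_s\cE_s<\infty$.} Fix $j\ge1$ and put $\Delta=2^{-j}$. Consider the model on the circle $\R/2^j\Z$ with the values reduced modulo $2^j$. Let the noise be uniform on $[0,\Delta)$, and let $u_0=v_*^{\otimes(L-1)}$. This model can be simulated from the exact one. In this step $\cE_s$, $T_s$ and $Z$ refer to it, with $\cH=-I$. The quantities $\cE_s$ and $T_s$ are finite, because one use of $v_*$ gives information at most $\log4^j$.

Let $X_i^\circ=\lfloor X_i/\Delta\rfloor\in\Z_{4^j}$ and $Y^\circ=\sum_iX_i^\circ$. Let $\cE_s^\circ,T_s^\circ$ be the Shannon quantities \eqref{eq:ET} for the values $X_i^\circ$ and the observation $(Y^\circ,U)$, with the same outputs $U$. Below, $O(1)$ is uniform in $s$ and $j$.

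The difference $Y-\Delta Y^\circ$ lies in the arc $[0,(K+1)\Delta)$. So both $H(Y^\circ|Y)$ and $I(\bX;Y|Y^\circ,U)$ are at most $\log(K+1)$. Exchanging $Y$ and $Y^\circ$ therefore changes the conditional entropy of any function of $\bX^\circ$ by $O(1)$. Also, total correlation cannot grow when each value is quantized. Hence
\begin{equation}\label{eq:q1}
T_s\ge T_s^\circ-O(1),\quad KH(X_1^\circ|Z)\le\cE_s^\circ+O(1).
\end{equation}

The values are independent given $U$, so $T_0\le I(\bX;Y|U)$. At the boundary, $U$ confines $Y$ to an arc of length $(K+1)\Delta$. Thus $T_0=O(1)$.

Next let $Z'$ be the output of a fresh copy of $v_*^{\otimes L}$ on $X_1$. This channel is at least as informative as $u_0\otimes v_0$. Given $X_1^\circ$, each of its $L$ outputs lies in an arc of length $2\Delta$. So
\begin{align}
(\cE_s-\cE_0)/K&\le I(X_1;Z')-I(X_1;Z)\nonumber\\
&\le I(X_1;Z'|Z)\nonumber\\
&\le H(X_1^\circ|Z)+L\log2 .\label{eq:q2}
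\end{align}

Label $X_i^\circ$ by itself if it lies in the image of $A$, and by $*$ otherwise. Then \eqref{eq:A} gives $\cE_s^\circ\le(\lambda+2)T_s^\circ+O(1)$. Inserting this, \eqref{eq:q1} and \eqref{eq:q2} in Lemma~\ref{lem:front}, we get
\[
LT_\tau^\circ\le(1+\eta)(\lambda+2)T_{\tau+w}^\circ+O(1).
\]
For fixed $j$ the supremum of $T_s^\circ$ is finite. By \eqref{eq:C5} it is therefore $O(1)$. It follows that $H(X_1^\circ|Z)=O(1)$.

The same bound holds with the exact observations in place of $Z$. As $j$ grows, the partitions of $\R$ defined by $X_1^\circ$ refine each other and separate points. So the conditional mass of the cell of $X_1$ decreases to that of $X_1$ itself. Monotone convergence proves the claim.

\emph{Step 3: the infinite tree makes few errors.} Return to the exact model with $\cH=H$, where $\cE_0=T_0=0$. By Step 2, $\bar T=\sup_sT_s$ is finite. Lemma~\ref{lem:front}, Proposition~\ref{prop:pool} and \eqref{eq:C2} give
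\[
L\bar T\le(1+\eta)(\Lambda+6)(\bar T+\lambda^{-2})
\le\frac{L(\bar T+\lambda^{-2})}{1+\eta}.
\]
Thus $\bar T\le1/(\eta\lambda^2)$. Now use the second bound of Proposition~\ref{prop:pool}, with \eqref{eq:C3} and \eqref{eq:root}. Given the infinite tree, the heaviest atom of the root's law is wrong with probability at most $\delta_0=2^{-24}\eta/K$.

\emph{Step 4: finite depth and exact recovery.} The conclusions of Steps 1 and 3 hold also on the limiting tree of the design, where we now work. Choose $r_0$ so that peeling at depth $r_0$ fails with probability at most $\delta_0/2$.

Label the items of that ball in all possible ways by elements of $A\cup\{*\}$. Each labelling for which peeling succeeds gives a candidate value for the root. The candidate is a constant plus a combination of results with coefficients in $\{0,\pm1\}$. This finite list contains the true value with probability at least $1-\delta_0/2$.

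The \emph{list rule} of depth $r\ge r_0$ selects the candidate most likely to be right, given the ball of depth $r$. As $r\to\infty$, the conditional probability of each candidate converges to its value given the infinite tree. So for some fixed $r$ the list rule errs with probability at most $2\delta_0$. The BP estimate of depth $r$ does at least as well.

Given $F$, each error event is independent of all but boundedly many of the others. By Chebyshev's inequality, whp each of the two rules makes at most $4\delta_0N=m_0/8$ errors. By \eqref{eq:C4} and Lemmas~\ref{lem:exp} and~\ref{lem:maj}, each majority round then halves the number of errors. None is left after $\lceil\log_2N\rceil$ rounds.

After $k$ rounds, the fraction of errors is whp at most $2^{-k}$. At that point the estimate of an item depends only on $F$ and on the results in its ball of depth $r+k$. When that ball is a tree, the BP estimate of depth $r+k$ has the least error probability among all such estimates. So the error of BP alone tends to zero, and the design reconstructs $P$.

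\emph{Step 5: choice of parameters.} In both theorems we take $\eta=\varepsilon/10$, so that $(1+\eta)^5\le1+\varepsilon$. If $\eta\lambda\ge2$, the Chernoff bound gives
\[
\pi\le\lambda\,\Prob(J_\rho>\ell-1)\le\lambda e^{-\eta^2\lambda/12}.
\]

For Theorem~\ref{thm:main} take $A=\{0\}$ and $\bar V=\ell$. Let $\mu_0$ be the maximum in \eqref{eq:cond}, and let $C$ be large. Then $a\le C/\varepsilon$, so $\mu\le\mu_0$ and
\[
\log(aK)=\log(a/\rho)+\log\lambda\le2\mu_0\log\lambda .
\]
Since $\lambda\ge C\varepsilon^{-3}$, we get $\Lambda+6\le(1+\eta)^3\mu_0\lambda$. As $L\ge(1+\eta)^5\mu_0\lambda$, condition \eqref{eq:C2} follows. The last display also gives \eqref{eq:C4}. Conditions \eqref{eq:C1} and \eqref{eq:C3} follow from $\rho\le1/2$ and $\eta^2\lambda\ge C^{2/3}\lambda^{1/3}/100$.

For Theorem~\ref{thm:dim} choose $\rho>d$ and $0<\varepsilon<1$ with $(1+3\varepsilon)\rho<\alpha$. Choose a finite non-empty $A$ with $P(\R\setminus A)\le\rho$. Take $\bar V=K$ and $L=\lceil(1+\varepsilon)\rho K\rceil$. For large $K$ we have $\mu=1$ and $\Lambda+6\le(1+\eta)^3\lambda$, while $\pi$ is exponentially small in $K$. So all the conditions hold, and $(1+\eta)L/K<\alpha$. This proves both theorems. \hfill$\blacksquare$

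\subsection{Noisy case}

\begin{theorem}\label{thm:noise}
Fix a law and a design as in Theorem~\ref{thm:main} or in the proof of Theorem~\ref{thm:dim}. There are constants $p_0,\sigma_0,C_1>0$, depending on the law and on $L,K,\eta$ but not on $N$, such that whp the following hold.
\begin{enumerate}
\item Let $p\le p_0$, and alter any $pLN$ or fewer results arbitrarily. Then BP followed by majority rounds recovers all but at most $10pN+1$ entries exactly.
\item Let $y=Fx+\xi$ for any $\xi$ with $\|\xi\|_1\le\sigma N$, where $\sigma\le\sigma_0$ is known. Then a rule of bounded depth followed by one linear program returns $\hat x$ with $\|\hat x-x\|_1\le C_1\sigma N$.
\end{enumerate}
\end{theorem}

The first part covers the noise of \cite{ZKMZ}, in which each $1$ of $F$ is lost independently with a small probability $p$. Whp this alters at most $(1+o(1))pLN$ results.

\begin{IEEEproof}
1) Each pool lies in boundedly many balls of depth $r$. So for small $p_0$ the alterations affect at most $m_0/8$ BP estimates, and $|\Omega|\le Lm_0/40$. By Lemma~\ref{lem:maj}, at most $2^{-k}N+10|\Omega|/L$ entries are wrong after $k$ rounds.

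2) There are finitely many shapes of balls of depth $r$. For each, the list rule partitions the space of results into finitely many Borel sets, one per candidate. Choose compact subsets of these sets with total probability at least $1-\delta_0$. They lie at mutual $\ell_1$ distance more than $2\kappa$, for some $\kappa>0$. On noisy results, select the candidate whose compact set is nearest, and evaluate it. Call this estimate $x'$.

As in Step 4, whp all but $m_0/8$ items have noiseless results in the compact set of a correct candidate. For small $\sigma_0$, at most $m_0/8$ balls contain noise of $\ell_1$ norm above $\kappa$. For every other item, $|x'_i-x_i|$ is at most the norm of the noise in its ball. Thus $x-x'$ is within $\ell_1$ distance $O(\sigma N)$ of a vector with at most $m_0/4$ non-zero entries.

We now use a known property of expanders \cite{BGIKS}, \cite[Thm.~13.10]{FR}. Suppose that each column of $F$ has $L$ ones, and that any $m\le2k$ columns meet at least $15Lm/16$ rows. Let $\|Fz-b\|_1\le\zeta$, and let $\hat z$ minimize $\|\hat z\|_1$ subject to $\|F\hat z-b\|_1\le\zeta$. Then
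\[
\|\hat z-z\|_1\le3\|z-z'\|_1+7\zeta/L
\]
for every $z'$ with at most $k$ non-zero entries. Apply this with $z=x-x'$, $b=y-Fx'$, $\zeta=\sigma N$ and $k=\lfloor m_0/2\rfloor$. Return $\hat x=x'+\hat z$.
\end{IEEEproof}

\section{Conclusion}

For signals with independent entries of known law, spatially coupled pools of bounded size remain effective for every law of the non-zero values. As $\rho K\to\infty$, no other design and no other decoder has a better rate, to leading order, in the worst case over that law. The worst case is the binary signal of \cite{ZKMZ} for pools smaller than about $\rho^{-3}$, and a continuous signal for larger pools.

The result has limits. Our constants are large, and we do not determine the optimal rate at a fixed value of $\rho K$. The design of Theorem~\ref{thm:main} does not depend on the law, but BP does, and so do our bounds on the number of iterations and on the tolerated noise. Making those two bounds explicit is the natural next step towards applications.

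\end{document}
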